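# Point-to-Subspace Distance in $\ell^1$ from $(1+o(1))r$ Measurements, for Subspaces that Correct Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust recognition looks for the $r$-dimensional subspace nearest to a query in $\ell^1$, and random embeddings are used to shrink this search. We ask: *how close to $r$ can the embedded dimension be?* We show that, for every fixed $\varepsilon>0$ and $r\to\infty$, an oblivious linear map with $(1+o(1))r$ rows determines the distance within a factor $1\pm\varepsilon$. The query is arbitrary. The subspace is assumed to let $\ell^1$ regression correct a fixed fraction of gross errors. In $\ell^p$, $1<p\le2$, no assumption on the subspace is needed. Consequently, for any fixed distance gap, $(1+o(1))r$ rows identify the nearest of $n$ such subspaces when $\log n=o(r)$. For a small error fraction, both this dimension and the condition on $n$ are optimal, while finding an approximately nearest *point* requires $(1+\Omega(1))r$ rows. These results concern the number of measurements: our decoder uses exhaustive search.

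## 1 Introduction

The images of one object under varying illumination lie near a low-dimensional subspace, and occlusions and shadows add sparse errors of large magnitude. This led Sun, Zhang and Wright [1, 2] to the following formulation of recognition. Write $d_{\ell^1}(q,\mathcal S)=\min_{v\in\mathcal S}\|q-v\|_1$.

**Problem 1 (Nearest Subspace Search).** Among $r$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_n\subset\mathbb R^D$, find the one minimizing $d_{\ell^1}(q,\mathcal S_i)$.

An instance has *gap* $\eta>1$ if its second smallest distance is positive and at least $\eta$ times the smallest. It is shown in [1, 2] that a Cauchy matrix with $d=O((r\log n)^{1/\alpha})$ rows, $\alpha<1-1/\eta$, preserves the answer with constant probability. At the other extreme, a generic map with $d\le r$ rows sends every subspace onto $\mathbb R^d$ and preserves nothing. We study what happens just above this floor.

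**Problem 2 (Main, Query with Few Spare Dimensions).** Let $P\in\mathbb R^{d\times D}$ be drawn independently of the data, with $d-r$ much smaller than $r$. How accurately do $Pq$ and $P\mathcal S$ determine $d_{\ell^1}(q,\mathcal S)$?

**The Euclidean Benchmark.** In $\ell^2$ the answer is classical. For Gaussian $P$, the squared distance is multiplied by a $\chi^2_{d-r}$ variable, so $r+O(\varepsilon^{-2})$ rows suffice. This rests on rotation invariance. The known $(1\pm\varepsilon)$ estimates in $\ell^1$ instead locate a nearly optimal point of $\mathcal S$ and evaluate its cost. With $o(r)$ spare dimensions, such a point cannot be located even up to a constant factor (Theorem 4).

**Robust Subspaces.** The reason to use $\ell^1$ is its ability to correct errors [3]. Call $\mathcal S$ *$\beta$-robust* if
$$\|v_J\|_1\le\tfrac12\|v\|_1\qquad\text{for all }v\in\mathcal S\text{ and all }J\subset[D]\text{ with }|J|\le\beta D .$$
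This holds whenever $\ell^1$ regression on $\mathcal S$ corrects every pattern of $\beta D$ errors. Otherwise $v_J$, which is a corruption of $0$, would be closer to $v$ than to $0$. By Kashin's theorem [4], most subspaces of dimension at most $D/2$ are $\beta$-robust for an absolute $\beta>0$.

**Estimating the Distance without the Minimizer.** We prove that for robust subspaces, any fixed accuracy is attainable with $o(r)$ spare dimensions. Thus, when $\log n=o(r)$, the gap affects neither the exponent nor the leading constant of the dimension needed for Problem 1.

## 2 Two-Stage Random Embedding and Theoretical Analysis

Our embedding is a Cauchy map to $O(r)$ dimensions followed by a Gaussian map. Section 4.4 specifies each step.

> **Input:** A subspace $\mathcal S$ of dimension $r$ and a query $q$.
>
> **Output:** An estimate $\hat\xi$ of $\xi=d_{\ell^1}(q,\mathcal S)$.
>
> **Preprocessing:** Draw a stack $A$ of rescaled Cauchy matrices, and a Gaussian matrix $G$ with $d\le(1+\delta)r$ rows. Put $P=GA$ and compute $P\mathcal S$.
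>
> **Test:** Compute $Pq$. Use half of the spare dimensions to list guesses for the largest entries of the Cauchy residual. Use the other half to estimate, for each guess, the value that gradient descent on an $\ell^1$ regression would reach.

**Theorem 1.** *Fix $\varepsilon,\delta,\beta\in(0,1)$. There are $c>0$ and $r_0$ with the following property. For all $D>r\ge r_0$ there are a random matrix $P=GA\in\mathbb R^{d\times D}$ with $d\le(1+\delta)r$ and an estimator $\hat\xi=\hat\xi(G,Pq,P\mathcal S)$ such that, for each $q$ and each $r$-dimensional $\mathcal S$, with probability at least $1-e^{-cr}$,*
$$\hat\xi\ge(1-\varepsilon)\,d_{\ell^1}(q,\mathcal S),$$
*and, if $\mathcal S$ is $\beta$-robust,*
$$\hat\xi\le(1+\varepsilon)\,d_{\ell^1}(q,\mathcal S).$$

Choosing $(1+\varepsilon)/(1-\varepsilon)<\eta$ and taking a union bound gives the following.

**Corollary 2.** *Fix $\eta>1$ and $\delta,\beta\in(0,1)$. There is $c>0$ such that, for large $r$ and $n\le e^{cr}$, an oblivious embedding with $d\le(1+\delta)r$ solves Problem 1 with probability at least $1-e^{-cr}$ on every instance of gap $\eta$ whose nearest subspace is $\beta$-robust.*

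For the other norms suggested in [2] with $p>1$, robustness is unnecessary.

**Corollary 3.** *Fix $1<p\le2$ and $\varepsilon,\delta\in(0,1)$. For large $r$, an oblivious embedding with $d\le(1+\delta)r$ determines the $\ell^p$ distance from any given point to any given $r$-dimensional subspace within a factor $1\pm\varepsilon$, with probability $1-e^{-\Omega(r)}$.*

The lower bounds below apply to every decoder, even one that knows $P$.

**Theorem 4.** *There are absolute constants $\beta_0,C>0$ with the following property. Let $\eta>1$ and $d\le2r$. Suppose that for every $D$ we have an oblivious random $P\in\mathbb R^{d\times D}$ and a decoder that succeeds with probability at least $2/3$ on each instance made of $\beta_0$-robust subspaces.*

*(a) If the task is Problem 1 with gap $\eta$ and $n\ge2$, given $Pq$ and the $P\mathcal S_i$, then $d>r$ and $n\le(C\eta)^{d-r}$.*

*(b) If the task is to find $x$ with $\|q-Bx\|_1\le\eta\,d_{\ell^1}(q,\mathcal S)$, given $Pq$ and $PB$ for an arbitrary basis matrix $B$ of $\mathcal S$, then $d\ge(1+(C\eta)^{-2})r-1$.*

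We draw two conclusions, for fixed $\eta$ and $\beta\le\beta_0$. 1) The optimal dimension for Problem 1 on $\beta$-robust subspaces is $(1+o(1))r$ *if and only if* $\log n=o(r)$. 2) Estimating the regression cost within one percent takes asymptotically fewer measurements than solving the regression within a factor of one hundred.

There are also two limitations. 1) The decoder enumerates exponentially many guesses, and $r_0$ is enormous. We claim no useful rate for the $o(1)$ term and no practical algorithm. 2) We do not know whether robustness can be dropped in $\ell^1$. It is used only through Lemma 8.

**Idea of the Analysis.** The spare rows supply Gaussian samples whose unknown covariance is the projection onto $(A\mathcal S)^\perp$. Gradient descent needs this projection, but there are far too few samples to learn it. Two devices get around this.

- *Extrapolation.* The value reached after a fixed number of gradient steps can be estimated from any fixed fraction of the usual sample size. Passing an estimate through a nonlinear function seems to require many independent repetitions. We use repetitions that share almost all their samples, and continue analytically to the independent case.
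- *Averaging over scales.* The Cauchy residual has huge entries, which must be removed before a fixed number of steps can converge. There are too many possibilities to test. We guess only the very largest entries and complete the guess in any way consistent with the data. In a robust subspace, the errors of completions made at many different scales must nearly cancel somewhere.

## 3 Related Work

The full version [2] of [1] proves $d\ge r$ for its decoder and leaves open the distance between its upper and lower bounds. Sohler and Woodruff [5] embed a subspace with $O(r\log r)$ rows and distortion $O(r\log r)$. Munteanu, Omlor and Woodruff [6] obtain a $(1+1/c)$-approximation with $\tilde O(r^{1+c})$ rows for $0<c\le1$, and a $(1+\varepsilon)$-approximation with exponent $O(1/\varepsilon)$. With an unrestricted decoder, the median estimator of Indyk [7] needs $\tilde O(r/\varepsilon^2)$ rows, as shown by Backurs et al. [8]. For $1<p<2$, stable embeddings in the style of Johnson and Schechtman [9] give dimension nearly linear in $r$, with a factor that grows as $\varepsilon\to0$; see [10].

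These methods apply to all subspaces and also recover an approximate minimizer. By Theorem 4(b), no $\ell^1$ method that does so can reach $(1+o(1))r$ rows, even on robust subspaces. The lower bound $\tilde\Omega(r/\varepsilon^2)$ of Li, Wang and Woodruff [11] concerns sketches that preserve the norm of *every* vector in a subspace, so it does not conflict with Theorem 1.

The closest work in spirit is statistical. Dicker [12] and Kong and Valiant [13] estimate the unexplained variance of a linear model from too few samples to fit it, and [13] allows an unknown covariance. Valiant and Valiant [14] found a similar phenomenon for discrete distributions. Our Proposition 5 extends the polynomial functionals of [13] to iterations that alternate the unknown covariance with coordinatewise nonlinearities.

Several ingredients are borrowed. Extrapolating in a noise parameter is the idea of SIMEX [15], and complex analysis plays a related role in population recovery [16]. The first half of the proof of Lemma 6 is an elementary case of the analyticity of Markov semigroups [17]. Lemma 7 uses sample compression [18]. Lemma 8 combines the tree argument of James [19] with convergence in measure of averages, as in Komlós [20]. Theorem 4(b) adapts the Gaussian approach to lower bounds for sketched least squares; compare [21].

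## 4 Verification of the Theorems

We write $|\cdot|$ for the Euclidean norm, and scalar functions act on vectors coordinatewise. A standard Cauchy variable $Z$ satisfies $\mathbb P(|Z|\ge t)\le1/t$. If $C$ has i.i.d. standard Cauchy entries, the entries of $Cx$ are independent copies of $\|x\|_1Z$.

We use Bernstein's inequality, Gaussian concentration for Lipschitz functions, and the usual bounds for an $s\times m$ standard Gaussian matrix [22]. Namely, except with probability $2e^{-t^2/2}$, it maps every unit vector to one of length between $\sqrt s-\sqrt m-t$ and $\sqrt s+\sqrt m+t$.

### 4.1 Following an Iteration with Few Samples

**Proposition 5.** *Fix $\kappa>0$, $T\in\mathbb N$, bounded Lipschitz functions $\varphi,\chi:\mathbb R\to\mathbb R$, and $\varepsilon,\delta\in(0,1)$. There is $c>0$ such that for each $m\ge1/c$ there is an estimator with the following property. Let $(a,b)\in\mathbb R^m\times\mathbb R$ be any centered Gaussian vector with $\Sigma=\mathbb E\,aa^\top\preceq I$ and $\mathbb E\,b^2\le\kappa m$. Define*
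$$h^0=\mathbb E[ba],\qquad h^{t+1}=h^t-(I-\Sigma)\varphi(h^t).\tag{1}$$
*From $\lfloor\delta m\rfloor$ independent copies of $(a,b)$, the estimator finds $\frac1m\sum_i\chi(h^T_i)$ within $\varepsilon$, with probability at least $1-e^{-cm}$.*

For a function of $s$ i.i.d. variables, let $\mathbb E_i$ average over the $i$th variable, and put
$$\mathsf N_\rho=\prod_{i=1}^s\big((1-\rho)\mathrm{Id}+\rho\,\mathbb E_i\big).$$
For $\rho\in[0,1]$, this operator resamples each variable independently with probability $\rho$.

**Lemma 6.** *For each integer $L\ge2$ and each $\varepsilon>0$ there are finitely many nodes $\rho_\alpha\in[0,1/(2L)]$ and weights $w_\alpha\in\mathbb C$, depending only on $L$ and $\varepsilon$, such that*
$$\Big|(\mathbb Ef)^L-\sum_\alpha w_\alpha\,\mathbb E\big[(\mathsf N_{\rho_\alpha}f)^L\big]\Big|\le\varepsilon$$
*for every $s$, every underlying distribution, and every complex $f$ with $|f|\le1$.*

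*Proof.* For $z\in\mathbb C$ let $\Delta(z)=|1+z|^L-1-L\operatorname{Re}z$. This function is positive for $z\ne0$, has a positive definite Hessian at $0$, and is asymptotic to $|z|^L$. It is therefore comparable to $|z|^2+|z|^L$, with constants depending on $L$. So there is $c_L\in(0,1)$ such that $\Delta(\zeta z)\le\Delta(z)$ for all $z$ and all complex $|\zeta|\le c_L$.

For a bounded $u$ of mean zero it follows that
$$\mathbb E|1+\zeta u|^L=1+\mathbb E\Delta(\zeta u)\le\mathbb E|1+u|^L .$$
By homogeneity, $(1-\rho)\mathrm{Id}+\rho\mathbb E$ does not increase the $L$th absolute moment when $|1-\rho|\le c_L$. (Functions of mean zero are a trivial case.) The same holds at $\rho=0$, and hence on the convex hull $\Omega$ of $0$ and this disc. By Fubini's theorem it holds for $\mathsf N_\rho$ too. Thus the polynomial $g(\rho)=\mathbb E[(\mathsf N_\rho f)^L]$ satisfies $|g|\le1$ on $\Omega$, and $g(1)=(\mathbb Ef)^L$.

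Both $\rho_*=1/(4L)$ and $1$ are interior to $\Omega$. Let $\psi$ map the unit disc conformally onto the interior of $\Omega$, with $\psi(0)=\rho_*$. The Taylor coefficients of $g\circ\psi$ have modulus at most one, and $|\psi^{-1}(1)|<1$. So a partial sum of fixed length approximates $g(1)$ within $\varepsilon/2$.

This partial sum is a fixed linear combination of finitely many derivatives of $g$ at $\rho_*$. Cauchy's estimates bound each derivative near $\rho_*$, uniformly in $g$. We may therefore replace the derivatives by finite differences with a sufficiently small real step, at a further cost of $\varepsilon/2$. ∎

*Proof of Proposition 5.* Arrange copies of $(a,b/\sqrt m)$ as the rows of a matrix $X$. Their covariance $\Gamma$ has norm at most $1+\kappa$.

Call a vector $h=h(\Gamma)\in\mathbb R^m$, defined for all $m$, *estimable* if the following holds. For all $\varepsilon',\delta'\in(0,1)$ there is $B$ such that, for all large $m$, some function $\hat h$ of $\lfloor\delta'm\rfloor$ rows satisfies:

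- $|\hat h|\le B\sqrt m$ everywhere;
- $\hat h$ is $B$-Lipschitz for the Frobenius norm;
- $|\mathbb E\hat h-h|\le\varepsilon'\sqrt m$ for every admissible $\Gamma$.

Sums and differences of estimable vectors are estimable. We prove two more closure properties.

*Linear steps.* Take $s=\lfloor\delta'm/2\rfloor$ rows. Let $\tilde X$ be the Frobenius projection of $X$ onto the convex set $\{\|X\|_{\rm op}\le4\sqrt{(1+\kappa)m}\}$, and put $\hat\Gamma=\tilde X^\top\tilde X/s$. Then $\|\hat\Gamma\|_{\rm op}=O(1)$, and $\hat\Gamma$ is $O(m^{-1/2})$-Lipschitz into the operator norm. The Gaussian matrix bound gives $\|\mathbb E\hat\Gamma-\Gamma\|_{\rm op}\to0$, uniformly in $\Gamma$.

The last column of $\sqrt m\,\hat\Gamma$ shows that $h^0$ is estimable. If $h$ is estimable, so is $\Sigma h$: multiply the upper left block of $\hat\Gamma$ by an estimator of $h$ computed from $s$ other rows.

*Nonlinear steps.* Let $h$ be estimable and let $\varphi$ be bounded and Lipschitz. Choose $\hat h$ with bias at most $\varepsilon'\sqrt m$ using $s=\lfloor\delta'm/2\rfloor$ rows, and let $B$ be its constant. Choose an integer $L\ge\max(2,B^2/\varepsilon'^2)$. The average $\bar h$ of $L$ independent copies of $\hat h$ has $\mathbb E|\bar h-h|\le2\varepsilon'\sqrt m$.

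Choose a real trigonometric polynomial $\tilde\varphi(t)=\sum_\omega c_\omega e^{\mathrm i\omega t}$ that is within $\varepsilon'$ of $\varphi$ on $[-B/\varepsilon',B/\varepsilon']$ and is bounded by $\|\varphi\|_\infty+1$. At most $\varepsilon'^2m$ coordinates of $\bar h$ leave this interval. Hence
$$|\mathbb E\tilde\varphi(\bar h)-\varphi(h)|\le C_\varphi\,\varepsilon'\sqrt m,\tag{2}$$
where $C_\varphi$ depends only on $\varphi$.

Obtain $X^1,\dots,X^L$ from one $s$-row matrix $X$ by resampling each row with probability $\rho$, independently for each copy. Put
$$H(\rho)=\mathbb E\,\tilde\varphi\Big(\frac1L\sum_l\hat h(X^l)\Big).$$
Then $H(1)=\mathbb E\tilde\varphi(\bar h)$. Conditioning on $X$ gives
$$H_i(\rho)=\sum_\omega c_\omega\,\mathbb E\big[(\mathsf N_\rho e^{\mathrm i\omega\hat h_i/L})^L\big].$$
Lemma 6, with accuracy $\varepsilon'/(1+\sum|c_\omega|)$, gives nodes and weights independent of $m$ such that
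$$\Big|H(1)-\sum_\alpha w_\alpha H(\rho_\alpha)\Big|\le\varepsilon'\sqrt m.\tag{3}$$

For $\rho\le1/(2L)$, the total number of resampled rows has mean and variance at most $s/2$. It exceeds $s$ with probability at most $2/s$. Any resampling pattern with at most $s$ replacements can be realized from $2s$ rows of data.

Let $\hat H(\rho)$ be the sum of $\tilde\varphi(\frac1L\sum_l\hat h(X^l))$ over these patterns, weighted by their probabilities. It has norm $O(\sqrt m)$, is $O(1)$-Lipschitz, and has bias $o(\sqrt m)$ for $H(\rho)$. By (2) and (3), $\operatorname{Re}\sum_\alpha w_\alpha\hat H(\rho_\alpha)$ has bias at most $(C_\varphi+2)\varepsilon'\sqrt m$ for $\varphi(h)$, once $m$ is large. Since $\varepsilon'$ is arbitrary, $\varphi(h)$ is estimable.

*Conclusion.* By induction, $\chi(h^T)$ is estimable. Take an estimator with bias at most $\varepsilon\sqrt m/2$ and average its coordinates. The average has bias at most $\varepsilon/2$ and is an $O(m^{-1/2})$-Lipschitz function of standard Gaussians. Gaussian concentration finishes the proof. ∎

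### 4.2 A Cauchy Matrix on a Subspace

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $K\ge8$ be an integer, $\Lambda=\log K$ and $m=Kr$. Let $C\in\mathbb R^{m\times D}$ be i.i.d. Cauchy, and let $\mathcal W\subset\mathbb R^D$ have dimension $r+1$. With probability at least $1-e^{-r}$, every $x\in\mathcal W$ with $\|x\|_1=1$ satisfies*
$$\Big|\sum_i\min(|(Cx)_i|,K)-\frac2\pi m\Lambda\Big|\le C_0m\sqrt\Lambda,\qquad\#\{i:|(Cx)_i|>K\}\le C_0r\sqrt\Lambda .$$

*Proof.* Put $\lambda=\sqrt\Lambda$. The unit sphere of $\mathcal W$ has an $e^{-\lambda}$-net of size at most $e^{5r\lambda}$. The variable $\min(|Z|,K)$ has mean $\frac2\pi\Lambda+O(1)$ and second moment at most $2K$. By Bernstein's inequality, with probability at least $1-e^{-r}/2$, every net point has clipped sum $\frac2\pi m\Lambda+O(m\lambda)$ and has $O(r\lambda)$ entries above $K/2$.

To treat remainders, write $n_x(\vartheta)=\#\{i:|(Cx)_i|\ge\vartheta\}$. We claim that for each integer $t\ge1$,
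$$\mathbb P\big[\exists x\in\mathcal W:\ \|x\|_1\le1,\ n_x(\vartheta)\ge t+r+1\big]\le e^{4r\Lambda}\Big(\frac{2em}{\vartheta t}\Big)^t.\tag{4}$$

Given such an $x$, record its large entries as signed constraints $\pm(Cx)_i\ge\vartheta$. Minimize the strictly convex norm $\|\cdot\|_1+|\cdot|$ on $\mathcal W$ subject to them. The unique minimizer $\tilde x$ has $\|\tilde x\|_1\le2$. By Helly's theorem, at most $r+1$ of the constraints give the same minimum, and hence the same minimizer.

There are at most $(2eK)^{r+1}\le e^{4r\Lambda}$ signed sets of that size. For each, the minimizer is independent of the remaining rows. If its $\ell^1$ norm is at most $2$, then $t$ of those rows reach $\vartheta$ with probability at most $\binom mt(2/\vartheta)^t$. This proves (4).

Let $\vartheta_*=Ke^{\lambda/2}$. Apply (4) to each power of two $\vartheta\in[1,\vartheta_*]$ with $t=\lceil2e^2m/\vartheta+8r\Lambda\rceil$. Apply it also to $\vartheta_*$ with $t=\lceil16r\lambda\rceil$. Each application fails with probability at most $e^{-4r\Lambda}$, and the total is below $e^{-r}/2$.

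On the remaining event, the image of any vector in the unit ball has $O(r\lambda)$ entries of size at least $\vartheta_*$. Its other entries have total size $O(m\Lambda+r\Lambda\vartheta_*)=O(m\Lambda e^{\lambda/2})$. Therefore a remainder of norm at most $e^{-\lambda}$ has $O(r\lambda)$ entries above $K/2$, and its clipped sum is
$$O(Kr\lambda+m\Lambda e^{-\lambda/2})=O(m\lambda).$$
Both conclusions follow by writing $x$ as a net point plus a remainder, since $\min(|\cdot|,K)$ is subadditive. ∎

### 4.3 Averages in a Robust Subspace

**Lemma 8.** *Let $\mathcal S$ be $\beta$-robust, let $N=2^g$ with $g\ge1$, and let $v_1,\dots,v_N\in\mathcal S$ have $\ell^1$ norm at most one. There are nonempty adjacent intervals $I=(j'',j]$ and $I'=(j,j']$ in $[N]$ such that*
$$\Big\|\operatorname*{avg}_{l\in I}v_l-\operatorname*{avg}_{l\in I'}v_l\Big\|_1\le\frac{28}{\sqrt{g\beta^3}}.$$

*Proof.* The convex function $F(v)=\sum_i\sqrt{v_i^2+D^{-2}}$ takes values in $[0,2]$ on the unit ball. Evaluate it at the means of the dyadic intervals of $[N]$, average within each generation, and telescope. Some dyadic interval has halves with means $a,b$ such that
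$$\tfrac12\big(F(a)+F(b)\big)-F\big(\tfrac12(a+b)\big)\le2/g .$$

The set $J=\{i:\max(|a_i|,|b_i|)>2/(\beta D)\}$ has at most $\beta D$ elements. For $|t|\le2/(\beta D)$, the second derivative of $\sqrt{t^2+D^{-2}}$ is at least $D\beta^3/12$. So the left side above is at least
$$\frac{D\beta^3}{96}\,|(a-b)_{J^c}|^2\ge\frac{\beta^3}{96}\,\|(a-b)_{J^c}\|_1^2 .$$
Robustness gives $\|a-b\|_1\le2\|(a-b)_{J^c}\|_1$, and the bound follows. ∎

### 4.4 The Embedding and the Decoder

We assume $\varepsilon\le1/3$ and prove Theorem 1 with lower estimate $\xi/(1+3\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon/3$ then gives the stated form.

**The embedding.** Put $k=\lfloor\delta r/2\rfloor$ and $d=r+2k$. The matrix $A$ has blocks $A_j=\gamma_jC_j$ for $0\le j<N$. The $C_j$ are independent i.i.d. Cauchy matrices with $m_j$ rows, where
$$m_j=K_jr,\qquad\Lambda_j=\log K_j,\qquad\gamma_j=\Lambda_j^{-2/3}/K_j .$$
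The matrix $G$ is an independent standard Gaussian matrix with $d$ rows. We also set $V_j=\frac2\pi r\Lambda_j^{1/3}$.

**The constants.** These depend only on $\varepsilon,\delta,\beta$, and the order of choice matters. Fix an absolute $K_0$ with $\Lambda_0\ge2^6$ and $\frac2\pi\Lambda_0-C_0\sqrt{\Lambda_0}\ge2$. Put
$$\tau_1=\lceil(400/\delta)^2\rceil,\qquad R=2\sqrt{\tau_1},\qquad R_1=4R/\gamma_0 .$$
Choose $N=2^g$ so that the bound in Lemma 8 is at most $\varepsilon/(R_1+1)$. Then do the following for $j=1,\dots,N-1$ in turn.

1. Choose an integer $K_j$ with $\Lambda_j\ge2^{6(j+1)}$ and
$$2\Lambda_j^{-2/3}\big(C_0\sqrt{\Lambda_j}+N\big)+20\tau_j\big(C_0\sqrt{\Lambda_j}+N\big)^{1/2}+3\le\frac{2\varepsilon}\pi\Lambda_j^{1/3}.\tag{5}$$
This is possible because the left side grows like $\Lambda_j^{1/4}$.

2. Let $c_j$ be the constant of Proposition 5 for accuracy $1/K_j$, sample fraction $\delta/(3K_j)$, and
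$$\kappa=16R^2,\qquad T=200K_j\tau_j^2,\qquad\varphi(t)=\frac t{\sqrt{1+K_j^2t^2}},\qquad\chi(t)=\min(|t|,1).\tag{6}$$

3. Choose an integer $\tau_{j+1}\ge\max(\tau_j,16/c_j^2)$.

These choices give $\sum_j\Lambda_j^{-1/6}\le1$ and $\sum_j1/K_j\le1/4$. From now on $r$ is large in terms of all these constants. In particular, $k\ge\delta r/3$.

**Samples.** Write $y=Aq$ and $\mathcal T=A\mathcal S$, and let $\Pi$ be the orthogonal projection onto $\mathcal T^\perp$. Almost surely $P\mathcal S$ has dimension $r$. The decoder chooses, as a function of $P\mathcal S$, a matrix $U$ whose $2k$ orthonormal rows span $(P\mathcal S)^\perp$. It then knows $\Phi=UG$ and $\Phi y=UPq$.

Given $A$, the matrix $U$ depends only on $G(I-\Pi)$, which is independent of $G\Pi$. Hence $\Phi=UG\Pi$ has i.i.d. $\mathcal N(0,\Pi)$ rows. Split it into $\Phi_1$ and $\Phi_2$, each with $k$ rows.

**Lists.** Let $j(i)$ be the block containing coordinate $i$. Consider vectors $e$ with entries $e_i=\nu_i\sqrt{\Lambda_{j(i)}}$, where $\nu_i\in\mathbb Z$. Define
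$$\operatorname{cost}(e)=\sum_{i:\nu_i\ne0}2\log\big(|\nu_i|K_{j(i)}\big).$$
Let $[e]_\tau$ keep the entries with $|\nu_i|\ge\tau$ and set the others to zero. Put
$$\mathcal L(\tau)=\{e:\ e=[e]_\tau,\ \operatorname{cost}(e)\le r/\sqrt\tau\}.$$
The sum of $\exp(-\operatorname{cost}(e))$ over all $e=[e]_\tau$ is at most $\prod_j(1+4/(\tau K_j^2))^{m_j}\le\exp(r/\tau)$. Therefore
$$|\mathcal L(\tau)|\le\exp(2r/\sqrt\tau).\tag{7}$$
Also, every $e\in\mathcal L(\tau)$ satisfies
$$|\operatorname{supp}e|\le\sum_{i\in\operatorname{supp}e}\Lambda_{j(i)}\le r.\tag{8}$$

**The test.** The following test is meant to accept when $\xi\le1$ and reject when $\xi\ge1+3\varepsilon$.

Call $e\in\mathcal L(\tau_1)$ *feasible* if $|\Phi_1(y-e)|\le2R\sqrt{kr}$. For $l\in[N]$, let $E_l(\alpha)$ be the first feasible $e$, in a fixed order, with $[e]_{\tau_l}=[\alpha]_{\tau_l}$. It is undefined if there is no such $e$. For $1\le j<N$, a *stage-$j$ candidate* is any well-defined average
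$$\bar e=\operatorname*{avg}_{j<l\le j'}E_l(\alpha),\qquad\alpha\in\mathcal L(\tau_{j+1}),\quad j<j'\le N .$$
By (7), there are at most $N\exp(c_jr/2)$ of them.

Fix a stage-$j$ candidate. Each row $\phi$ of $\Phi_2$ gives a known sample
$$(a,b)=\big(\phi_{(j)},\ \langle\phi,y-\bar e\rangle\big),$$
where $(j)$ denotes restriction to block $j$. Let $h^t$ be the iteration (1) for this distribution, with parameters (6), and put
$$\operatorname{val}_j(\bar e)=\sum_i\min(|h_i^T|,1).$$
Estimate this value by Proposition 5. The test *accepts* if, for some $j$, some stage-$j$ candidate has estimated value at most $(1+2\varepsilon)V_j$.

**The estimate.** If $Pq\in P\mathcal S$, put $\hat\xi=0$. Otherwise, let $\hat\xi$ be the infimum of those $\sigma\in(1+\varepsilon)^{\mathbb Z}$ for which the test accepts the query $q/\sigma$.

### 4.5 Proof of Theorem 1

The case $\xi=0$ is immediate, so let $\xi>0$ and $\mathcal W=\mathcal S+\mathbb Rq$. We discard a bounded number of events, each of probability $\exp(-\Omega(r))$.

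**Step 1: Feasible vectors.** Assume Lemma 7 holds for every $C_j$ on $\mathcal W$. For a unit vector, the clipped sum in block $0$ is at least $2m_0$. Deleting $r$ coordinates removes at most $m_0$ of it. By Cauchy–Schwarz,
$$|(Ax)_{J^c}|\ge\gamma_0\sqrt r\,\|x\|_1\qquad(x\in\mathcal W,\ |J|\le r).\tag{9}$$

On a fixed subspace of $\mathcal T^\perp$ of dimension at most two, $\Phi_1/\sqrt k$ preserves lengths within a factor two, except with probability $2\exp(-k/32)$. By (7) and the choice of $\tau_1$, we may assume this on $\operatorname{span}(\Pi y,\Pi e)$ for every $e\in\mathcal L(\tau_1)$. This event covers all rescalings of $q$ at once. Together with (9), it gives $\Phi_1y\ne0$, so $Pq\notin P\mathcal S$.

Every feasible vector $e$, and hence every candidate, now satisfies
$$|\Pi(y-e)|\le4R\sqrt r.\tag{10}$$
For feasible $e$, the vector $e+\Pi(y-e)$ lies in $y+\mathcal T$. So there is $x(e)\in q+\mathcal S$ with
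$$Ax(e)=e+\Pi(y-e),\qquad\|x(e)\|_1\le R_1,\tag{11}$$
where the bound follows from (8), (9) and (10). In particular, the test rejects $q/\sigma$ for every $\sigma<\xi/R_1$, because nothing is feasible.

**Step 2: Values of candidates.** Only a bounded number of grid points $\sigma$ lie in $[\xi/R_1,(1+\varepsilon)\xi]$. Fix one and rename $q/\sigma$ as $q$.

Condition on $A$ and $\Phi_1$, which fixes the candidates. By (10), their samples satisfy the hypotheses of Proposition 5. At stage $j$, all values are therefore estimated within $m_j/K_j=r$, except with probability $N\exp(-c_jr/2)$.

To interpret a value, consider
$$f(u)=\sum_{i:j(i)=j}\sqrt{u_i^2+K_j^{-2}}\qquad\text{on the affine space }y-\bar e+\mathcal T .$$
It is convex with $K_j$-Lipschitz gradient, and $\|u_{(j)}\|_1\le f(u)\le\|u_{(j)}\|_1+r$. Gradient descent on this affine space is
$$u^0=\Pi(y-\bar e),\qquad u^{t+1}=u^t-K_j^{-1}(I-\Pi)\nabla f(u^t).$$
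The covariance $\Sigma$ is the $j$th diagonal block of $\Pi$, and $\mathbb E[ba]=u^0_{(j)}$. Hence $h^t=u^t_{(j)}$ for all $t$.

For any $u$ in the affine space, convexity and smoothness give
$$f(u^{t+1})\le f(u)+\tfrac{K_j}2\big(|u^t-u|^2-|u^{t+1}-u|^2\big).$$
The values $f(u^t)$ are nonincreasing, and $u^0=\Pi u$. Summing over $t$ yields
$$\operatorname{val}_j(\bar e)\le\|u_{(j)}\|_1+2r\qquad\text{whenever }|u|\le20\tau_j\sqrt r.\tag{12}$$

**Step 3: The test rejects if $\xi\ge1+3\varepsilon$.** For any stage-$j$ candidate, $u^T=Ax-\bar e$ with $x\in q+\mathcal S$. Thus $\|x\|_1\ge1+3\varepsilon$. Put $\tilde x=x/\|x\|_1$. Since $2\gamma_jK_j\le1$,
$$\min(|(A_jx)_i|,1)\ge(1+3\varepsilon)\gamma_j\min(|(C_j\tilde x)_i|,K_j).$$
Sum this over the coordinates outside $\operatorname{supp}\bar e$, a set of size at most $Nr$. Lemma 7 and (5) give
$$\operatorname{val}_j(\bar e)\ge(1+3\varepsilon)V_j-2r\Lambda_j^{-2/3}\big(C_0\sqrt{\Lambda_j}+N\big)\ge(1+2\varepsilon)V_j+3r .$$
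So every estimated value exceeds the threshold. Robustness has not been used so far.

**Step 4: The true residual appears in the lists.** Suppose $\xi\le1$. Fix $w\in q+\mathcal S$ with $\|w\|_1=\xi$, and let $z=Aw$. Round each $z_i$ toward zero to a multiple of $\sqrt{\Lambda_{j(i)}}$, apply $[\cdot]_{\tau_1}$, and call the result $e^*$.

The entries of $z$ are independent, with $\mathbb P(|z_i|\ge t)\le\gamma_j/t$ in block $j$. Integrating this tail, for every $\tau\ge\tau_1$ we get
$$\mathbb E\operatorname{cost}([e^*]_\tau)\le\frac{2r}\tau\sum_j\Lambda_j^{-7/6}(\Lambda_j+1+\log\tau)\le\frac{2r(2+\log\tau)}\tau\le\frac r{2\sqrt\tau}.$$
Since $|z_i-e_i^*|\le\min(|z_i|,\tau_1\sqrt{\Lambda_{j(i)}})$, we also get
$$\mathbb E|z-e^*|^2\le\sum_j2m_j\gamma_j\tau_1\sqrt{\Lambda_j}\le2\tau_1r .$$
Each quantity is a sum of $O(r)$ independent subexponential variables, with parameters depending only on our constants. By Bernstein's inequality we may assume
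$$[e^*]_{\tau_l}\in\mathcal L(\tau_l)\quad(1\le l\le N),\qquad|z-e^*|\le R\sqrt r.\tag{13}$$
As $\Pi y=\Pi z$, Step 1 shows that $e^*$ is feasible.

**Step 5: The test accepts if $\xi\le1$ and $\mathcal S$ is robust.** Since $e^*$ is feasible, every completion $e^l=E_l(e^*)$ is defined. It differs from $e^*$ only in entries below level $\tau_l$. By (8),
$$|e^*-e^l|\le2\tau_l\sqrt r.\tag{14}$$

Put $x^l=x(e^l)$. The vectors $x^l-w$ lie in $\mathcal S$ and have $\ell^1$ norm at most $R_1+1$. Lemma 8 gives adjacent intervals $I=(j'',j]$ and $I'=(j,j']$ such that
$$x^*=w+\operatorname*{avg}_{l\in I'}x^l-\operatorname*{avg}_{l\in I}x^l\ \in\ q+\mathcal S\qquad\text{has}\qquad\|x^*\|_1\le1+\varepsilon .$$

Let $\bar e$ and $\tilde e$ be the averages of $e^l$ over $I'$ and $I$, respectively. By (13), $\bar e$ is a stage-$j$ candidate, obtained from $\alpha=[e^*]_{\tau_{j+1}}$. By (11),
$$u:=Ax^*-\bar e=(z-e^*)+(e^*-\tilde e)+\Pi(y-\bar e)-\Pi(y-\tilde e).$$
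Every $l\in I$ has $\tau_l\le\tau_j$. So (10), (13) and (14) give
$$|u|\le(9R+2\tau_j)\sqrt r\le20\tau_j\sqrt r .$$

In block $j$, set aside the support of $\bar e$ and the coordinates with $|(C_jx^*)_i|>K_j\|x^*\|_1$. There are at most $(C_0\sqrt{\Lambda_j}+N)r$ of these. Bound $u$ on them by Cauchy–Schwarz, and on the rest of the block by Lemma 7:
$$\|u_{(j)}\|_1\le(1+\varepsilon)V_j+2rC_0\Lambda_j^{-1/6}+20\tau_jr\big(C_0\sqrt{\Lambda_j}+N\big)^{1/2}.$$
By (5), this is at most $(1+2\varepsilon)V_j-3r$. By (12), the estimated value of $\bar e$ is at most $(1+2\varepsilon)V_j$, and the test accepts.

**Step 6: Conclusion.** Return to the original scale. Steps 1 and 3 reject every grid point $\sigma\le\xi/(1+3\varepsilon)$. If $\mathcal S$ is robust, Step 5 accepts the grid point in $[\xi,(1+\varepsilon)\xi)$. ∎

### 4.6 Proof of Corollary 3

**Lemma 9.** *For each $1<p\le2$ there is $\beta_p>0$ with the following property. For every $M$ and $\varepsilon\in(0,1/4]$, there are $D$ and a linear map $E:\mathbb R^M\to\mathbb R^D$ with $\beta_p$-robust image such that $\|Ex\|_1=(1\pm\varepsilon)\|x\|_p$ for all $x$.*

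*Proof.* Let $\theta$ be symmetric $p$-stable with $\mathbb E|\theta|=1$. Choose $a\ge1$ with $\mathbb E(|\theta|-a)_+\le1/8$, and put $\beta_p=1/(8a)$. Let $E$ have i.i.d. entries distributed as $\theta/D$.

Apply the uniform law of large numbers on the compact sphere $\|x\|_p=1$. For large $D$, some realization satisfies
$$\|Ex\|_1=1\pm\varepsilon,\qquad\sum_i\big(|(Ex)_i|-a/D\big)_+\le1/4$$
on the whole sphere. If $|J|\le\beta_pD$, then $\|(Ex)_J\|_1\le a\beta_p+1/4=3/8\le\frac12\|Ex\|_1$. ∎

The map $E$ does not depend on the query or the subspace. Composing it with the embedding of Theorem 1, both with accuracy $\varepsilon/4$, proves Corollary 3. ∎

### 4.7 Proof of Theorem 4

Let $\beta_0$ be the constant of Lemma 9 for $p=2$. We build instances in Euclidean $\mathbb R^M$, with $M\to\infty$, and transfer them to $\ell^1$ by that lemma with $\varepsilon=1/4$. Ratios of distances change by a factor of at most $5/3$.

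Condition on $P$ and on the decoder's randomness. The map $PE$ factors through a known matrix $Q$ with $d$ orthonormal rows, so we may give the decoder the images under $Q$. Write $k=d-r$.

We use a standard identity [23]. If $H$ is an $s\times r$ standard Gaussian matrix with $s\ge r$, and $h\ne0$ is fixed, then
$$\frac{|h|^2}{h^\top(H^\top H)^{-1}h}\sim\chi^2_{s-r+1}.\tag{15}$$

**Part (a).** Take independent standard Gaussian $q\in\mathbb R^M$ and $B_1,\dots,B_n\in\mathbb R^{M\times r}$. Choose $i_*$ uniformly and add $\mu q$ to the first column of $B_{i_*}$, where $\mu$ is a large absolute multiple of $\eta$. Let $\mathcal S_i$ be the range of $B_i$.

The Euclidean distance to $\mathcal S_{i_*}$ is at most $(1+o(1))\sqrt M/\mu$, and the other distances are $(1+o(1))\sqrt M$. So the transferred instance has gap $\eta$ with probability tending to one.

If $d\le r$, every $Q\mathcal S_i$ equals $\mathbb R^d$, and $i_*$ is found with probability at most $1/n$. Hence $k\ge1$.

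Given $y=Qq$ and $i_*$, the subspaces $Q\mathcal S_i$ are independent, and their laws are invariant under orthogonal maps fixing $y$. Thus $y$ and the angles $\alpha_i$ between $y$ and $Q\mathcal S_i$ form a sufficient statistic for $i_*$. Rotate $y$ to the first axis, and let $h_i$ be the first row of $QB_i$. By (15), given $h_i$,
$$\tan^2\alpha_i\sim\chi^2_k/|h_i|^2 .$$

For an unmodified subspace, $|h_i|^2\sim\chi_r^2$ lies in $[r/10,10r]$ with probability at least $1/2$. The row $h_{i_*}$ is shifted by a vector of length $\mu|y|$. Since $r<d\le2r$, it satisfies $|h_{i_*}|^2\in[10r,C'\eta^2r]$ with probability at least $0.9$, for an absolute $C'$.

For $b\ge a$, the density of $\chi_k^2/b$ is at most $(b/a)^{k/2}$ times that of $\chi_k^2/a$. So on the event just described, the law of the sufficient statistic is at most $2(10C'\eta^2)^{k/2}$ times its law with no subspace modified. Under the latter law, the decoder outputs $i_*$ with probability at most $1/n$. Hence
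$$\frac23\le0.1+\frac{2(10C'\eta^2)^{k/2}}n,$$
which proves (a).

**Part (b).** Take independent standard Gaussian $B\in\mathbb R^{M\times r}$ and $g\in\mathbb R^M$. Let $q=Bx_0+g$, with an independent $x_0\sim\mathcal N(0,s^2I)$. As $M\to\infty$, all singular values of $[B,g]/\sqrt M$ tend to one in probability. A successful output $x$ therefore has $|x-x_0|\le3\eta$, apart from an event of vanishing probability.

Given $H=QB$ and $Qq$, the posterior law of $x_0$ is Gaussian with covariance $(H^\top H+s^{-2}I)^{-1}$. By Anderson's inequality [24], a ball of given radius has the largest Gaussian measure when centered at the mean. Let $s\to\infty$. If $d<r$, the resulting bound on the success probability tends to zero. Otherwise (15) gives
$$\mathbb P\big[\chi_r^2\le9\eta^2\chi^2_{k+1}\big]\ge2/3 .$$
Since $\chi^2_r\ge r/10$ with probability at least $1/2$, we get $\mathbb P[\chi^2_{k+1}\ge r/(90\eta^2)]\ge1/6$. Markov's inequality yields $k+1\ge r/(540\eta^2)$. ∎
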